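# Between Softmax and Sparsemax: A Glassy Phase of the Generalized Sparse Hopfield Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We count the spurious minima of the generalized sparse Hopfield model of Wu et al. (2023), whose parameter $\alpha$ interpolates between softmax ($\alpha=1$) and sparsemax ($\alpha=2$) retrieval. Consider $M=d^\gamma$ Gaussian patterns in $\mathbb R^d$, with $\gamma>1$, at the attention scale $\beta=1/\sqrt d$. With high probability, the energy has exactly one spurious minimum for $\alpha<1+\frac1{2\gamma}$ and none for $\alpha\ge\frac32$. Strictly between these values it has $(\Theta(\log d))^{d/2}$, although every pattern is still retrieved exactly. The same three phases occur for every $\beta=d^{-b}$ with $0<b<1$. At exponential load, any fixed $\alpha$ slightly above $1$ produces at least $(cd)^{d/2}$ spurious attractors. For the lower bound, we plant an attractor without detectably changing the law of the patterns. For the upper bound, we combine a Kac–Rice formula with a Gaussian change of variables.

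## 1 Introduction

This paper asks what the generalized sparse Hopfield model stores besides its patterns. Wu et al. (2023) introduced the model as the building block of STanHop-Net. It contains the dense model of Ramsauer et al. (2021) at $\alpha=1$ and the sparse model of Hu et al. (2023) at $\alpha=2$. STanHop-Net learns $\alpha$, so any value in between may occur.

The known retrieval guarantees concern queries near a stored pattern. They leave open whether an intermediate $\alpha$ gives an intermediate energy landscape. Experiments suggest that it does: as $\alpha$ grows, retrieval ends at a single pattern more often (Santos et al., 2024).

We show that in high dimension it does not. Both endpoints have nearly perfect landscapes, and every path of $\alpha$ from one to the other crosses a phase with superexponentially many attractors.

**Contributions.**

- At polynomial load, we find both phase boundaries in $\alpha$. We determine the number of spurious minima exactly in the outer phases, and its logarithm to leading order in the middle phase (Theorem 3.1).
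- Up to exponential load, we prove a lower bound that holds with high probability, not only in expectation (Theorem 3.2 and Corollary 3.2.1).
- On the technical side, we give a deterministic stability test and an undetectable way to plant attractors (Section 4).

**Notations.** The patterns are the columns of $\Xi=(\xi_1,\dots,\xi_M)\in\mathbb R^{d\times M}$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, $\Delta^M$ the probability simplex, and $\varphi$ the standard normal density. Limits are taken as $d\to\infty$, and "w.h.p." means with probability tending to one. Positive constants $c,C$ may depend on the fixed parameters and may change between lines.

## 2 Background: The Generalized Sparse Hopfield Model

Let $\Psi_\alpha(p)=\sum_\mu(p_\mu-p_\mu^\alpha)/(\alpha(\alpha-1))$ be the Tsallis entropy, with the Shannon entropy at $\alpha=1$. The energy is
$$
\mathcal H(x)=\tfrac12\|x\|^2-\max_{p\in\Delta^M}\big[\langle \Xi p,x\rangle+\beta^{-1}\Psi_\alpha(p)\big].
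$$
The maximizer is $p(x)=\alpha\text{-EntMax}(\beta\Xi^{\mathsf T}x)$, and the retrieval map is $\mathcal T(x)=\Xi p(x)$. We have normalized the energy so that $\nabla\mathcal H(x)=x-\mathcal T(x)$.

**Optimality conditions.** Put $\ell(u)=(u^{\alpha-1}-1)/(\alpha-1)$, with $\ell=\log$ at $\alpha=1$. Then $p=p(x)$ is the probability vector for which, for some $\lambda$,
$$
\ell(p_\mu)\ge\beta\langle\xi_\mu,x\rangle-\lambda,\quad\text{with equality if }p_\mu>0. \tag{2.1}
$$
For $1<\alpha<2$, define
$$
k=\frac{\alpha}{\alpha-1}>2,\qquad \psi(y)=\frac{y_+^k}{k},\qquad s=\big((\alpha-1)\beta\big)^{-1/(\alpha-1)}.
$$
Then (2.1) takes the threshold form of Peters et al. (2019),
$$
p_\mu=\psi'(\langle\xi_\mu,x\rangle-\tau)/s, \tag{2.2}
$$
where $\tau$ makes the weights sum to one.

**Hessian.** Set $a_\mu=\beta p_\mu^{2-\alpha}$ on the support of $p$ and $a_\mu=0$ elsewhere, and let $A=\sum_\mu a_\mu$. In the setting of (2.2), $a_\mu=\psi''(\langle\xi_\mu,x\rangle-\tau)/s$. For $1\le\alpha<2$, implicit differentiation shows that $\mathcal H$ is $C^2$ with Hessian $I-J$, where
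$$
J=\Xi\Big(\operatorname{diag}(a)-\frac{aa^{\mathsf T}}A\Big)\Xi^{\mathsf T},\qquad 0\preceq J\preceq\sum_\mu a_\mu(\xi_\mu-m)(\xi_\mu-m)^{\mathsf T}\quad\text{for all }m\in\mathbb R^d. \tag{2.3}
$$
A fixed point with $J\prec I$ is a strict local minimum, and it attracts all nearby queries under $\mathcal T$.

## 3 Counting Spurious Minima

Throughout, $\beta=d^{-b}$ with $0<b<1$ fixed. Unless stated otherwise, the patterns are independent $N(0,I_d)$ vectors.

**Definition 3.1 (Memory and Spurious Minima).** A local minimum $x$ of $\mathcal H$ is a *memory minimum* for $\xi_\mu$ if $p_\mu(x)\ge2/3$. It is *spurious* if this holds for no $\mu$. Let $N$ be the number of spurious minima, degenerate ones included.

**Theorem 3.1 (Three Phases).** Fix $\alpha\ge1$ and $\gamma>1$, and let $M=\lceil d^\gamma\rceil$. W.h.p., every pattern has exactly one memory minimum, which equals the pattern if $\alpha>1$, and:

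- (a) if $1\le\alpha<1+b/\gamma$, then $N=1$;
- (b) if $1+b/\gamma<\alpha<1+b$, then $(c\log d)^{d/2}\le N\le(C\log d)^{d/2}$;
- (c) if $\alpha\ge1+b$, then $N=0$.

*Proof.* See Appendix B.5. ∎

The spurious minimum in (a) is a nearly uniform average of all patterns. As an example, take $\beta=1/\sqrt d$ and $M=d^2$. Then softmax has $M+1$ local minima, while $\frac32$-entmax and sparsemax have $M$. In contrast, $\frac43$-entmax has $\exp(\frac d2\log\log d+O(d))$.

The lower bound in (b) holds for a much wider range of loads.

**Theorem 3.2 (Spurious Attractors).** Fix $1<\alpha<1+b$, and suppose that $M/s\to\infty$ and $M\le e^d$. W.h.p., $\mathcal T$ has at least $(c\log(M/s))^{d/2}$ fixed points $x$ with
$$
J(x)\prec I,\qquad \|x\|^2=(2+o(1))\log(M/s),\qquad \max_\mu p_\mu(x)\le(\log d)^{2k}/s .
$$

**Corollary 3.2.1 (Exponential Load).** Fix $\alpha>1$ and a sufficiently small $\gamma'>0$, and let $M=\lceil e^{\gamma' d}\rceil$. W.h.p., every pattern is an attracting fixed point, $N\ge(cd)^{d/2}$ if $\alpha<1+b$, and $N=0$ if $\alpha>1+b$.

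*Proof.* See Appendix B.4 for both statements. ∎

Informally, $s$ is the number of patterns that the threshold $\tau$ keeps in a mixture. If $s\gg M$, nothing is cut off and the model behaves like softmax. If $s\ll d$, the mixture has too few patterns to be stable. If $d\ll s\ll M$, each direction selects about $s$ patterns, at height $t\approx\sqrt{2\log(M/s)}$. Turning by an angle of order $1/t$ changes this selection substantially, which leaves room for about $t^d$ different mixtures.

## 4 Stability and Planting

### 4.1 A Deterministic Stability Test

A stable mixture cannot put much weight on any one pattern.

**Lemma 4.1 (Stability).** Suppose that $|\langle\xi_\mu,\xi_\nu\rangle-d\mathbf 1_{\mu=\nu}|\le\epsilon d$ for all $\mu,\nu$, where $\epsilon\le1/30$. If $\alpha=1$, suppose also that $M\le d^C$. For large $d$:

- (i) Every pattern has exactly one memory minimum. It is attracting, and it equals the pattern if $\alpha>1$.
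- (ii) If $\alpha<2$, every spurious minimum satisfies $\max\{d\|a\|_\infty,A\}\le1+C\epsilon+o(1)$.
- (iii) If $\alpha>1+b$, there is no spurious minimum.

*Proof.* See Appendix B.1. ∎

### 4.2 Planting an Attractor

Assume the hypotheses of Theorem 3.2. Define $t>0$, $\delta$ and $n$ by
$$
\delta=\varphi(t)/t,\qquad n=M\delta=s/\Gamma(k).
$$
Then $t^2=(2+o(1))\log(M/s)\to\infty$ and $d^{1+c}\le n\le d^C$. If $z$ is standard normal, the variable $u=t(z-t)$ has density $\delta e^{-u-u^2/(2t^2)}$.

Fix a smooth probability density $\chi$ supported in $[k+1,k+2]$, and put
$$
\phi(z)=e^{u+u^2/(2t^2)}\chi''(u).
$$
Since $\int\chi''=\int u\chi''=0$,
$$
|\phi(z)|\le C\mathbf 1_{z>t},\qquad \mathbb E\phi(z)=\mathbb E z\phi(z)=0. \tag{4.1}
$$
For a unit vector $\theta$ and a constant $h>0$, let $\mathbb P_\theta$ be the law of independent patterns with density
$$
1+h\sqrt{d/n}\;\phi(\langle\xi,\theta\rangle)
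$$
relative to $N(0,I_d)$. This density is $1+o(1)$ uniformly. We write $\mathbb P$ for the original Gaussian law.

**Lemma 4.2 (Planting Creates an Attractor).** There is a constant $h$ such that, w.h.p. under $\mathbb P_\theta$, some fixed point $x=r\omega$ with $\|\omega\|=1$ satisfies $\|\omega-\theta\|\le2/t$ and
$$
J(x)\prec I,\qquad |r-t|\le1,\qquad \max_\mu p_\mu(x)\le(\log d)^{2k}/s. \tag{4.2}
$$

*Proof.* See Appendix B.2. ∎

**Lemma 4.3 (Planting Is Undetectable).** For fixed $h$ and uniform $\theta$, the total variation distance between the mixture $\int\mathbb P_\theta\,d\theta$ and $\mathbb P$ tends to zero.

*Proof.* See Appendix B.3. ∎

So a typical Gaussian memory looks as if it contained a planted attractor. The patterns reveal only $O(d)$ nats about $\theta$, while locating $\theta$ within $2/t$ takes about $d\log t$ nats. There must therefore be many attractors that could be the planted one.

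## 5 Conclusion

The number of attractors of the generalized sparse Hopfield model is not monotone in $\alpha$. At polynomial load, the spurious count goes from one to superexponential and then to zero, while all patterns stay retrievable. For Gaussian patterns at the attention scale, $\alpha=3/2$ is the exact point from which the spurious minima are gone.

## References

- Achlioptas, D., Coja-Oghlan, A. (2008). Algorithmic barriers from phase transitions. FOCS.
- Asgari, K., Montanari, A., Saeed, B. (2025). Local minima of the empirical risk in high dimension. arXiv:2502.01953.
- Diakonikolas, I., Kane, D., Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. FOCS.
- El Alaoui, A., Montanari, A., Sellke, M. (2023). Shattering in pure spherical spin glasses. arXiv:2307.04659.
- El Karoui, N., Bean, D., Bickel, P., Lim, C., Yu, B. (2013). On robust regression with high-dimensional predictors. PNAS.
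- Gayrard, V. (2025). Mixed memories in Hopfield networks. arXiv:2504.04879.
- Hoover, B., Shi, Z., Balasubramanian, K., Krotov, D., Ram, P. (2025). Dense associative memory with Epanechnikov energy. arXiv:2506.10801.
- Hu, J. Y.-C., et al. (2023). On sparse modern Hopfield model. arXiv:2309.12673.
- Maillard, A., Ben Arous, G., Biroli, G. (2019). Landscape complexity for the empirical risk of generalized linear models. arXiv:1912.02143.
- Maillard, A., Bonnaire, T., Biroli, G. (2026). Topological exploration of high-dimensional empirical risk landscapes. arXiv:2602.17779.
- Peters, B., Niculae, V., Martins, A. (2019). Sparse sequence-to-sequence models. ACL.
- Ramsauer, H., et al. (2021). Hopfield networks is all you need. ICLR.
- Santos, S., Niculae, V., McNamee, D., Martins, A. (2024). Sparse and structured Hopfield networks. arXiv:2402.13725.
- Schimmenti, V. M., Ciarchi, M. (2026). A bifurcation theory for the equilibria of modern Hopfield networks. arXiv:2609.07757.
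- Wu, D., Hu, J. Y.-C., Li, W., Chen, B.-Y., Liu, H. (2023). STanHop: Sparse tandem Hopfield model for memory-enhanced time series prediction. arXiv:2312.17346.

# Supplementary Material

## A Related Works and Limitations

**Sparse Hopfield Models.** Hu et al. (2023) and Wu et al. (2023) study retrieval error and capacity. Santos et al. (2024) prove exact retrieval from the margin $1/(\alpha-1)$, and the case $\alpha>1$ of Lemma 4.1(i) is their argument. We know of no earlier count of the remaining minima.

**Spurious States.** For softmax, Ramsauer et al. (2021) describe global-average, metastable and single-pattern fixed points. Schimmenti and Ciarchi (2026) use the softmax case of the criterion (B.1) below, and observe no intermediate hierarchy for independent patterns. Theorem 3.1(a) proves a global statement of this kind in our scaling. Gayrard (2025) constructs order $M^j$ mixed memories, for each fixed odd $j$, in binary models. Hoover et al. (2025) show that a compactly supported kernel can create new minima while retrieving all patterns exactly. For their energy, they give an upper bound on the count for random patterns and its order for grids. Our bounds for random patterns are two-sided.

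**Random Landscapes.** Kac–Rice formulas for sums of ridge functions are developed by Maillard et al. (2019, 2026) and Asgari et al. (2025). Their rigorous counts are first moments, which do not give lower bounds on the typical count. Our planting argument follows the strategy of Achlioptas and Coja-Oghlan (2008) and El Alaoui et al. (2023). Hiding a direction by matching moments follows Diakonikolas et al. (2017). Leave-one-out arguments are standard; see El Karoui et al. (2013).

### A.1 Limitations

We do not treat $\alpha=1+b/\gamma$, match the constants $c$ and $C$, or give an upper bound in the glassy phase at exponential load. The results are asymptotic, and the lower bound is informative only when $\log(M/s)$ is large. We do not estimate basin sizes, so we make no claim that typical queries reach these attractors or that trained forecasters are affected.

## B Proofs of Main Text

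### B.1 Lemma 4.1

*Proof.* **(i)** Let $\mathcal C_\mu=\{\Xi q:q\in\Delta^M,\ q_\mu\ge2/3\}$. This set contains every memory minimum for $\xi_\mu$. On it, $\langle\xi_\mu-\xi_\nu,x\rangle\ge(1/3-2\epsilon)d>d/4$ for all $\nu\ne\mu$.

If $\alpha>1$, then $\beta d/4>1/(\alpha-1)$ for large $d$, so (2.1) gives $\mathcal T\equiv\xi_\mu$ near $\mathcal C_\mu$. If $\alpha=1$, then $1-p_\mu\le Me^{-\beta d/4}$ on $\mathcal C_\mu$, and (2.3) with $m=\xi_\mu$ gives $\|J\|=o(1)$. In both cases $\mathcal T$ is a contraction of $\mathcal C_\mu$ into itself, and its fixed point is an attracting strict minimum.

**(ii)** Let $x=\Xi p$ be a local minimum, and put $Q(q)=\frac12\|\Xi q\|^2+\Psi_\alpha(q)/\beta$. By the definition of the energy, $Q(q)\le-\mathcal H(\Xi q)$, with equality at $q=p$. Hence $p$ is a local maximum of $Q$. For every $\alpha\ge1$, the second-order condition reads
$$
\|\Xi v\|^2\le\sum_{\mu:\,p_\mu>0}\frac{v_\mu^2}{a_\mu}\qquad\text{if }\operatorname{supp}v\subseteq\operatorname{supp}p\text{ and }\sum_\mu v_\mu=0. \tag{B.1}
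$$

Now let $x$ be spurious and $\alpha<2$. For $\mu$ in the support, $A'=A-a_\mu\ge\beta(1-p_\mu)\ge\beta/3$. Take $v_\mu=1$ and $v_\nu=-a_\nu/A'$ for $\nu\ne\mu$. Projecting $\Xi v$ on $\xi_\mu$ gives
$$
\frac{(1-2\epsilon)^2}{1+\epsilon}\,d\le\|\Xi v\|^2\le\frac1{a_\mu}+\frac3\beta .
$$
Since $1/\beta=o(d)$, this bounds $a_\mu$. The bound on $A$ follows from $J\preceq I$:
$$
d\ge\operatorname{tr}J=\frac1{2A}\sum_{\mu,\nu}a_\mu a_\nu\|\xi_\mu-\xi_\nu\|^2\ge(1-2\epsilon)\,d\,(A-\|a\|_\infty).
$$

**(iii)** If $\alpha\ge2$, apply (B.1) to the difference of two coordinate vectors in the support. This gives $(2-4\epsilon)\beta d\le2$, which is false for large $d$. If $\alpha<2$, the definition of $a_\mu$ gives
$$
\frac1d\sum_\mu(da_\mu)^{1/(2-\alpha)}=(\beta d^{\alpha-1})^{1/(2-\alpha)}. \tag{B.2}
$$
The left side is bounded by (ii). The right side diverges when $\alpha>1+b$. ∎

### B.2 Lemma 4.2

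> We maximize a truncated objective on a small cap around $\theta$ (Steps 1 and 2), show that the truncation is inactive (Step 3), and turn the maximizer into a stable fixed point (Step 4).

*Proof.* Let $K=\log^2d$ and $\eta=\min\{1,k-2\}$. Fix a smooth function $\varrho$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$, and set $\tilde\psi(y)=\psi(y)\varrho(y/K)$. For $j=0,1,2$,
$$
|\tilde\psi^{(j)}(y)|\le C\min\{K,1+|y|\}^k,\qquad|\tilde\psi^{(j)}(y)-\tilde\psi^{(j)}(y')|\le C(1+|y|+|y'|)^k|y-y'|^\eta. \tag{B.3}
$$
For $v\perp\theta$ with $\|v\|\le1$, and for $|\sigma|\le1$, define
$$
\omega(v)=\frac vt+\sqrt{1-\frac{\|v\|^2}{t^2}}\;\theta,\qquad y=t\langle\xi,\omega(v)\rangle-t^2-\sigma,\qquad G_\sigma(v)=\sum_\mu\tilde\psi(y_\mu),
$$
where $y_\mu$ is $y$ at $\xi=\xi_\mu$. With $z=\langle\xi,\theta\rangle$ and $u=t(z-t)$,
$$
y=u-\sigma+\langle\xi,v\rangle-R(v)\,z/t,\qquad R(v)=t\big(t-\sqrt{t^2-\|v\|^2}\big). \tag{B.4}
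$$
The function $R$ and its first three derivatives are bounded uniformly in $d$ and $t\ge2$. Also $R(0)=0$, $\nabla R(0)=0$ and $\nabla^2R(0)=I$.

**Step 1 (Uniform concentration).** Let $w=(v,\sigma,e)$, where $e\perp\theta$ and $\|e\|\le1$, and let $\partial_e$ differentiate in $v$. Let $f_w$ be any of $\tilde\psi(y)$, $\tilde\psi'(y)$, $\partial_e[\tilde\psi(y)]$ and $\partial_e^2[\tilde\psi(y)]$. We claim that w.h.p.
$$
\sup_w\Big|\sum_\mu f_w(\xi_\mu)-M\,\mathbb E_\theta f_w\Big|\le C_1\sqrt{nd}, \tag{B.5}
$$
with $C_1$ independent of $h$.

The planted density is at most $2$ for large $d$, so we may bound moments under the Gaussian law. The function $f_w$ vanishes off the event $\{y>0\}$, which has probability at most $C\delta$. Given this event, $y$ exceeds $y_0\ge0$ with probability at most $e^{-y_0/2-y_0^2/(2t^2)}$, and the part of $\xi$ orthogonal to $\omega(v)$ is standard Gaussian.

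It follows that, given $y>0$, the variable $y$ has bounded moments of each order. Moreover, $z/t$ and $\langle\xi,m\rangle$, for unit $m\perp\theta$, have bounded sub-Gaussian norms; here we use $|\langle\omega(v),m\rangle|\le1/t$. By (B.4), so do $\partial_ey$ and $\partial_e^2y$. Moving $w$ to a point $w'$ at distance $\Delta$ changes $y$, $\partial_ey$ and $\partial_e^2y$ by variables of sub-Gaussian norm $O(\Delta)$.

Let $D=f_w-f_{w'}$. Applying these facts on the supports of $f_w$ and of $f_{w'}$, and using (B.3), gives
$$
\mathbb E_\theta D^4\le C\delta\Delta^{4\eta},\qquad \mathbb E_\theta\big[|D|^j\mathbf 1_{D\ne0}\big]\le C\delta\,(CK^kj)^j .
$$
By Cauchy–Schwarz, $\mathbb E_\theta|D|^j\le C\delta\Delta^{2\eta}\,j!\,(CK^k)^{j-2}$ for $j\ge2$. Bernstein's inequality then bounds the centered sum of the $D(\xi_\mu)$ by $C\Delta^\eta\sqrt{n\lambda}+CK^k\lambda$, except with probability $2e^{-\lambda}$. The same bound with $\Delta=1$ holds for $f_w$ itself.

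Take $2^{-i}$-nets of the parameter set, of size $e^{Cd(i+1)}$, for $0\le i\le i_0=\lceil C'\log d\rceil$. Link each net point to a nearest point of the previous net, and use $\lambda=Cd(i+1)$ at level $i$. W.h.p., the deviation on the finest net is at most
$$
C\sum_{i\le i_0}\Big(2^{-i\eta}\sqrt{nd(i+1)}+K^kd(i+1)\Big)\le C\sqrt{nd},
$$
because $n\ge d^{1+c}$.

W.h.p. all $\|\xi_\mu\|\le3\sqrt d$, so each $y_\mu$ is $C\sqrt d$-Lipschitz in $w$. By a Chernoff bound, w.h.p. every point of the finest net has at most $Cn$ indices with $y_\mu>-1$. Only these indices contribute near that point. Rounding $w$ to the net therefore changes the sum and its mean by at most $d^C2^{-i_0\eta}$, which is below $1$ for large $C'$. This proves (B.5). It also shows that at most $Cn$ terms are nonzero at any $w$.

**Step 2 (Concavity).** Under the Gaussian law, the mean of $G_\sigma(v)$ does not depend on $v$. Hence, for unit $e$,
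$$
\mathbb E_\theta\,\partial_e^2G_\sigma(v)=h\sqrt{nd}\int\chi''(u)\,\mathbb E\big[\tilde\psi''(y)(\partial_ey)^2+\tilde\psi'(y)\,\partial_e^2y\;\big|\;z=t+u/t\big]\,du .
$$
By (B.4), the conditional expectation involves only the two Gaussians $\langle\xi,v\rangle$ and $\langle\xi,e\rangle$. As $\|v\|\to0$ and $d\to\infty$, the integral therefore converges, uniformly in $e$ and $\sigma$, to
$$
\int\chi''(u)\,(\psi''-\psi')(u-\sigma)\,du=\int\chi(u)\,(\psi^{(4)}-\psi''')(u-\sigma)\,du .
$$
For $y\in[k,k+3]$ we have $(\psi^{(4)}-\psi''')(y)=-(1-\frac{k-3}y)\psi'''(y)\le-2c_0<0$. So there is $v_0\in(0,1]$, independent of $h$, such that $\mathbb E_\theta\nabla^2G_\sigma\preceq-c_0h\sqrt{nd}\,I$ on the ball $\|v\|\le v_0$. By symmetry, $\mathbb E_\theta\nabla G_\sigma(0)=0$.

Choose $h$ with $c_0h-C_1\ge\max\{1,2C_1/v_0\}$. By (B.5), every $G_\sigma$ is $(c_0h-C_1)\sqrt{nd}$-strongly concave on this ball, and $\|\nabla G_\sigma(0)\|\le C_1\sqrt{nd}$. Its maximizer $v(\sigma)$ on the ball thus has norm at most $v_0/2$, and is interior.

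**Step 3 (Removing the truncation).** Suppose that $v'$ maximizes another differentiable function $G'$ on the ball. Strong concavity and the two first-order conditions give
$$
\|v(\sigma)-v'\|\le\|\nabla G_\sigma(v')-\nabla G'(v')\|/\sqrt{nd}. \tag{B.6}
$$
Taking $G'=G_{\sigma'}$ shows that $v(\sigma)$ is $d^C$-Lipschitz in $\sigma$.

Next let $v^\mu(\sigma)$ be a measurable maximizer of $G_\sigma$ with the $\mu$-th term deleted. It is independent of $\xi_\mu$, so at this point $y_\mu>K/3$ has probability at most $C\delta e^{-K/6}$. Since $M\delta=n\le d^C$, w.h.p. this happens for no $\mu$ and no $\sigma$ in a given grid of polynomial size.

By (B.6), passing from $v^\mu(\sigma)$ to $v(\sigma)$ changes $y_\mu$ by at most $CK^k\sqrt{d/n}=o(1)$. With a fine enough grid, we obtain $y_\mu\le K/2$ at $v(\sigma)$, for all $\mu$ and all $|\sigma|\le1$. Therefore $\omega=\omega(v(\sigma))$ is a nondegenerate local maximum, on the unit sphere, of the untruncated sum $\sum_\mu\psi(y_\mu)$.

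**Step 4 (The fixed point).** Let $S_j=\sum_\mu\psi^{(j)}(y_\mu)$ at $v(\sigma)$, for $j=0,1$. Since $\int\psi^{(j)}(u-\sigma)e^{-u}du=\Gamma(k)e^{-\sigma}$ for both values of $j$, (B.5) gives $S_j=s(e^{-\sigma}+o(1))$ uniformly in $\sigma$.

Put $t'=t+\sigma/t$ and $p_\mu=\psi'(y_\mu)/S_1$. Criticality on the sphere says that $\Xi p=r\omega$ for some $r$. As $\langle\xi_\mu,\omega\rangle=t'+y_\mu/t$,
$$
r=t'+\frac{kS_0}{tS_1}=t+O(1/t).
$$
By the intermediate value theorem, some $\sigma\in(-1,1)$ satisfies $(r/t)^{k-1}S_1=s$. For this $\sigma$, (2.2) holds with $x=r\omega$ and $\tau=rt'$. Thus $\mathcal T(x)=x$, with $p_\mu\le K^k/s$ and $\|\omega-\theta\|\le2/t$.

It remains to check stability. Here $a_\mu=t\psi''(y_\mu)/(rS_1)$. Let $J'$ be the upper bound in (2.3) with $m=t'\omega$. Since $a_\mu y_\mu/t=(k-1)p_\mu/r$,
$$
J'\omega=(k-1)(1-t'/r)\,\omega ,
$$
so $\omega$ is an eigenvector with eigenvalue $O(t^{-2})$. For unit $e\perp\omega$, the second derivative along the great circle in direction $e$ is negative:
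$$
t^2\sum_\mu\psi''(y_\mu)\langle\xi_\mu,e\rangle^2-trS_1<0 .
$$
This says that $e^{\mathsf T}J'e<1$. Hence $J\preceq J'\prec I$. ∎

### B.3 Lemma 4.3

*Proof.* Let $\Lambda_\theta=d\mathbb P_\theta/d\mathbb P$. For standard normals $z,z'$ with correlation $q$, put $\rho(q)=\mathbb E\phi(z)\phi(z')$. With $q=\langle\theta,\theta'\rangle$,
$$
\mathbb E\Lambda_\theta\Lambda_{\theta'}=\big(1+h^2d\rho(q)/n\big)^M\le\exp\big(h^2d\,|\rho(q)|/\delta\big)\le e^{C_2d}, \tag{B.7}
$$
because $|\rho(q)|\le\mathbb E\phi^2\le C\delta$.

For independent uniform $\theta,\theta'$, the density of $q$ is at most $\sqrt d\,(1-q^2)^{(d-3)/2}$. Choose a constant $q_0<1$ so close to $1$ that the range $|q|>q_0$ contributes $o(1)$ to the average of (B.7).

By (4.1), the Hermite expansion gives $\rho(q)=\sum_{j\ge2}\hat\phi_j^2q^j$. Thus $|\rho(q)|\le(q/q_0)^2\rho(q_0)$ for $|q|\le q_0$. Moreover,
$$
\rho(q_0)\le C\Pr(z+z'>2t)\le Ce^{-t^2/(1+q_0)}=o(\delta).
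$$
The range $|q|\le q_0$ therefore contributes at most $\mathbb Ee^{o(1)dq^2}=1+o(1)$, since $\sqrt d\,q$ is uniformly sub-Gaussian. So $\int\Lambda_\theta\,d\theta$ has mean $1$ and variance $o(1)$, which proves the lemma. ∎

### B.4 Theorem 3.2 and Corollary 3.2.1

*Proof.* Let $N'$ count the fixed points satisfying (4.2). Let $U(\Xi)$ be the union of the spherical caps of radius $2/t$ around their directions. Its normalized measure is at most $N'(C/t)^{d-1}$.

Draw $\theta$ uniformly and then $\Xi$ from $\mathbb P_\theta$. By Lemma 4.2, $\theta\in U(\Xi)$ w.h.p. By (B.7), $\mathbb E_\theta\Lambda_\theta\le e^{C_2d}$, so $\Lambda_\theta\le e^{(C_2+1)d}$ w.h.p. Changing measure to $\mathbb P$ on these two events gives
$$
\Pr\big(N'\le(ct)^d\big)\le o(1)+e^{(C_2+1)d}(ct)^d(C/t)^{d-1}.
$$
Since $t\le2\sqrt d$, this tends to zero for small $c$. The event on the left depends only on $\Xi$, so Lemma 4.3 transfers the bound to $\mathbb P$. This proves the theorem.

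For small $\gamma'$, Bernstein's inequality and a union bound give the hypothesis of Lemma 4.1 with $\epsilon=1/30$. The corollary follows from parts (i) and (iii) of that lemma and from the theorem. ∎

### B.5 Theorem 3.1

> We first record five properties of Gaussian patterns. Parts (c) and (a) then follow from stability. The lower bound in (b) is Theorem 3.2, and the upper bound is a first-moment estimate.

*Proof.* Put $L=2\sqrt{\log M}$ and $\bar\xi=M^{-1}\sum_\mu\xi_\mu$. Let $\mathcal G$ be the set of pattern matrices with these properties:

- (G1) The hypothesis of Lemma 4.1 holds with $\epsilon=d^{-1/3}$.
- (G2) $\|\Xi\|\le2\sqrt M$ and $\|\bar\xi\|\le2\sqrt{d/M}$.
- (G3) For every unit $\theta$, at least $M/4$ patterns have $\langle\xi_\mu,\theta\rangle\ge1/2$.
- (G4) $\|\Xi q\|\le(\sqrt d+d^{1/4})\|q\|+L\|q\|_1$ for all $q\in\mathbb R^M$.
- (G5) Every submatrix of $m=\lceil d/2\rceil$ columns has second singular value $\sigma_2\ge(1+c)\sqrt d$.

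W.h.p. $\Xi\in\mathcal G$. Properties (G1) and (G2) are standard Gaussian estimates, and (G3) follows from the VC inequality for halfspaces because $M/d\to\infty$.

For (G4), the Sudakov–Fernique inequality gives, with $g\sim N(0,I_M)$,
$$
\mathbb E\sup_{\|q\|=1}\big(\|\Xi q\|-L\|q\|_1\big)\le\sqrt d+\mathbb E\|(|g|-L)_+\|\le\sqrt d+1 .
$$
The supremum is $1$-Lipschitz in $\Xi$, so Gaussian concentration applies.

For (G5), the Marchenko–Pastur law and strict Jensen inequality show that the nuclear norm $\sum_j\sigma_j$ of a fixed submatrix has mean at most $(1-2c)m\sqrt d$. This norm is $\sqrt m$-Lipschitz, so it exceeds $(1-c)m\sqrt d$ with probability $e^{-\Omega(d^2)}$. There are only $e^{O(d\log d)}$ submatrices. Now use $(1-o(1))md=\sum_j\sigma_j^2\le\sigma_1^2+\sigma_2\sum_j\sigma_j$, where $\sigma_1^2=O(d\log d)$ by (G4).

On $\mathcal G$, Lemma 4.1 gives the claim about memory minima. For $\alpha<2$, it also shows that every spurious minimum has
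$$
d\|a\|_\infty\le1+o(1),\qquad A\le1+o(1). \tag{B.8}
$$

#### Part (c)

By Lemma 4.1(iii), only $\alpha=1+b$ remains. Suppose that a spurious minimum exists, and put $w_\mu=da_\mu$ and $\rho=1/(2-\alpha)>1$. By (B.2) and (B.8),
$$
\sum_\mu w_\mu^\rho=d,\qquad \sum_\mu w_\mu\le(1+o(1))d,\qquad\max_\mu w_\mu\le1+o(1).
$$
Hence $\sum_\mu(w_\mu-w_\mu^\rho)_+=o(d)$. For any fixed $\zeta\in(0,1)$, the indices with $w_\mu\le1-\zeta$ therefore contribute $o(d)$ to $\sum_\mu w_\mu^\rho$. So at least $m$ indices have $w_\mu>1-\zeta$. On $m$ such columns, (B.1) and the min-max principle give $\sigma_2^2\le d/(1-\zeta)$. This contradicts (G5) for small $\zeta$.

#### Part (a)

Here $\varepsilon=\beta M^{\alpha-1}\le d^{-c}$.

**Existence.** Let $g$ be the inverse of $\ell$ on $[\ell(1/2),\ell(2)]$, extended continuously by constants. It is $2$-Lipschitz. For $|\lambda|\le1$, consider
$$
x\mapsto\frac1M\sum_\mu g\big(\varepsilon\langle\xi_\mu,x\rangle-\lambda\big)\,\xi_\mu .
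$$
By (G2), this map is $8\varepsilon$-Lipschitz and has values of norm at most $4$. Its fixed point $x_\lambda$ is $8$-Lipschitz in $\lambda$.

Let $x_\lambda^\mu$ be the fixed point with the $\mu$-th term deleted, and set it to zero if the remaining matrix has norm above $2\sqrt M$. It is independent of $\xi_\mu$ and has norm at most $4$. On $\mathcal G$, $\|x_\lambda-x^\mu_\lambda\|\le4\|\xi_\mu\|/M$. A Gaussian tail bound, with a union bound over $\mu$ and a $1/d$-grid of $\lambda$, gives $\sup_{\mu,\lambda}|\langle\xi_\mu,x_\lambda\rangle|\le\log d$ w.h.p.

By the intermediate value theorem, for some $\lambda=o(1)$ the weights $p_\mu^0=g(\varepsilon\langle\xi_\mu,x_\lambda\rangle-\lambda)/M=(1+o(1))/M$ sum to one. Since $\ell(Mu)=M^{\alpha-1}\ell(u)+\ell(M)$, they satisfy (2.1). So $x^0=\Xi p^0$ is a fixed point. It is a spurious minimum because $\|J\|\le\|a\|_\infty\|\Xi\|^2\le8\varepsilon$.

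**Uniqueness.** Let $\Xi p$ be any spurious minimum and put $q=p-p^0$. We have $q_\mu<0$ wherever $p_\mu=0$, so (2.1) gives
$$
D:=\sum_\mu q_\mu\big(\ell(p_\mu)-\ell(p_\mu^0)\big)\le\beta\|\Xi q\|^2. \tag{B.9}
$$
As $\alpha<2$, there is a constant $K>2$ with $\kappa=\int_{2/K}^1u^{\alpha-2}du>1$. Split $q=q'+q''$, where $q'$ is the restriction to $\{\mu:p_\mu>K/M\}$, and let $B=\sum_\mu q'_\mu p_\mu^{\alpha-1}$. Integrating $\ell'(u)=u^{\alpha-2}$ gives
$$
D\ge\kappa B+(M/K)^{2-\alpha}\|q''\|^2 .
$$

By (G2), $\beta\|\Xi q''\|^2\le4\varepsilon M^{2-\alpha}\|q''\|^2\le o(1)D$. Since $0\le q'\le p$, (B.8) gives $\beta d\|q'\|^2\le(1+o(1))B$. Also $\beta L^2\|q'\|_1^2\le\varepsilon L^2B=o(1)B$. Thus (G4) gives $\beta\|\Xi q'\|^2\le(1+o(1))B$.

Together these bounds give $\beta\|\Xi q\|^2\le(\kappa^{-1}+o(1))D$. By (B.9), $D=0$, and so $p=p^0$.

#### Part (b)

Now $d^{1+c}\le s\le Md^{-c}$, so Theorem 3.2 gives the lower bound. By Markov's inequality, the upper bound follows once we show $\mathbb E[N\mathbf 1_{\mathcal G}]\le(CL)^d$.

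**Step 1 (A priori bounds).** On $\mathcal G$, let $x=r\theta$ be a spurious minimum with $\|\theta\|=1$, and put $z=\Xi^{\mathsf T}\theta$. We claim that
$$
r\le CL,\quad -2\le\tau\le CL^2,\quad \|p\|^2\ge c/s,\quad\|a\|\le C\|p\|,\quad\sum_\mu z_\mu^2\mathbf 1_{z_\mu>2L}\le Cd. \tag{B.10}
$$
Write $y_\mu=(rz_\mu-\tau)_+$, so that $p_\mu=(\alpha-1)a_\mu y_\mu$.

If $\tau<0$, then (G3) gives $s=\sum_\mu y_\mu^{k-1}\ge\frac M4(\frac r2+|\tau|)^{k-1}$, so $r$ and $|\tau|$ are $o(1)$. If $\tau\ge0$, we use $r^2=\tau+\sum_\mu p_\mu y_\mu$. With (B.8), it gives $\tau\le r^2$ and $d\|p\|^2\le(\alpha-1+o(1))r^2$. Then (G4) gives $r\le(\sqrt{\alpha-1}+o(1))r+L$. This proves the first two bounds.

Hölder's inequality gives $1=\sum_\mu p_\mu\le(A/\beta)^{1/\alpha}\|p\|^{2(\alpha-1)/\alpha}$, which proves the third.

We have $a_\mu\le(k-1)/s$ if $y_\mu\le1$, and $a_\mu\le(k-1)p_\mu$ otherwise. So $\|a\|^2\le CA/s+C\|p\|^2$, which proves the fourth.

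Finally, let $q_\mu=z_\mu\mathbf 1_{z_\mu>2L}$. By (G4), $\|q\|^2=\langle\theta,\Xi q\rangle\le2\sqrt d\|q\|+\|q\|^2/2$, which proves the fifth.

**Step 2 (Counting formula).** The centered matrix $\Xi^\circ=\Xi-\bar\xi\mathbf 1^{\mathsf T}$ is independent of $\bar\xi\sim N(0,I/M)$. Entmax is invariant under a common shift of the scores, so $p(x)$, $a(x)$ and $J(x)$ depend only on $\Xi^\circ$. Fixed points solve $F(x)=\bar\xi$, where $F(x)=x-\Xi^\circ p(x)$ is $C^1$ with derivative $I-J$.

Let $W$ be the set of $x$ such that $\Xi^\circ+F(x)\mathbf 1^{\mathsf T}$ lies in $\mathcal G$ and has $x$ as a spurious minimum. This set depends only on $\Xi^\circ$. Writing $f$ for the density of $\bar\xi$, the area formula gives
$$
\mathbb E[N\mathbf 1_{\mathcal G}]=\int_{\|x\|\le CL}\mathbb E\big[\mathbf 1_W(x)\det(I-J(x))\,f(F(x))\big]\,dx. \tag{B.11}
$$
No nondegeneracy assumption is needed here.

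Fix $x=r\theta\ne0$ and put $z=\Xi^{\mathsf T}\theta\sim N(0,I_M)$. At the cost of a factor $2$, we may insert the event $|\langle\bar\xi,\theta\rangle|\le M^{-1/2}$, which is independent of $\Xi^\circ$. If also $x\in W$, then $z$ differs from the corresponding vector for $\Xi^\circ+F(x)\mathbf 1^{\mathsf T}$ by a common shift of size at most $3\sqrt{d/M}$. Step 1 then implies the following event $\mathcal B$, which depends only on $z$: the bounds (B.10) hold with $3L$ in place of $2L$, and
$$
\langle p,z\rangle\ge r-3\sqrt{d/M},\qquad\|z\|_\infty\le2\sqrt d .
$$

**Step 3 (Orthogonal coordinates).** Complete $\theta$ to an orthonormal basis, and let $\eta_1,\dots,\eta_{d-1}\in\mathbb R^M$ be the other rows of $\Xi$ in this basis. They are standard Gaussian and independent of each other and of $z$. Put $D=\operatorname{diag}(a)-aa^{\mathsf T}/A$. On $W$ we have $0\preceq J\preceq I$, so Hadamard's inequality gives
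$$
\det(I-J)\,f(F(x))\le\sqrt M\prod_{j<d}(1-\eta_j^{\mathsf T}D\eta_j)_+\sqrt{\frac M{2\pi}}\;e^{-M\langle p-\mathbf 1/M,\eta_j\rangle^2/2}.
$$

Given $z$, the factors are independent. Each Gaussian weight has mean $(2\pi\|p\|^2)^{-1/2}$. Reweighting by it makes $\eta_j$ a centered Gaussian with covariance $I-vv^{\mathsf T}$, for some $\|v\|\le1$. Since $0\preceq D\preceq\operatorname{diag}(a)$, the form $\eta_j^{\mathsf T}D\eta_j$ then has mean at least $A-2\|a\|_\infty$ and variance at most $2\|a\|^2$. Each factor therefore has conditional mean at most $((1-A)_++4\|a\|)/\|p\|$.

Define $Y=r(1-A)_+/(L\sqrt d\,\|p\|)$. Using (B.10), the integrand in (B.11) is at most
$$
2\sqrt M\,\big(CL\sqrt d/r\big)^{d-1}\,\mathbb E\big[(1+Y)^{d-1}\mathbf 1_{\mathcal B}\big]. \tag{B.12}
$$

**Step 4 (The tail of $Y$).** For $\tau\in[-2,CL^2]$, let $g(u)=\psi'(r\min\{u,3L\}-\tau)/s$, and put
$$
S_\tau=\sum_\mu\big(z_\mu g(z_\mu)-g'(z_\mu)\big),\qquad V_\tau=\sum_\mu\big(g(z_\mu)^2+g'(z_\mu)^2\big).
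$$
Let $\tau$ and $0<\lambda\le C\sqrt{ds}$ be deterministic. Then $0\le\lambda g'\le L^C\sqrt{d/s}\le1/2$. Substituting $u\mapsto u-\lambda g(u)$ in the Gaussian integral gives
$$
\mathbb E\big[(1-\lambda g'(z_\mu))\,e^{\lambda z_\mu g(z_\mu)-\lambda^2g(z_\mu)^2/2}\big]=1 .
$$
Since $1-u\ge e^{-u-u^2}$ on $[0,1/2]$, it follows that
$$
\mathbb E\exp(\lambda S_\tau-\lambda^2V_\tau)\le1. \tag{B.13}
$$

On $\mathcal B$, take $\tau$ to be the actual threshold. Then $g(z_\mu)=p_\mu$ when $z_\mu\le3L$, and always $0\le g(z_\mu)\le p_\mu$ and $0\le g'(z_\mu)\le ra_\mu$. Cauchy–Schwarz on the indices with $z_\mu>3L$, together with $\|p\|\ge M^{-1/2}$, gives
$$
S_\tau\ge r(1-A)-C\sqrt d\,\|p\|,\qquad V_\tau\le CL^2\|p\|^2 .
$$
If $Y\ge u>0$ and $2^{-i}\le\|p\|<2^{1-i}$, then $\lambda=2^i\sqrt d/L$ is admissible, and $\lambda S_\tau-\lambda^2V_\tau\ge(u-C)d$.

The functions $\psi'$ and $\psi''$ are locally Hölder, so rounding $\tau$ to a grid of mesh $d^{-C}$ changes this expression by at most $1$. Apply (B.13) and Markov's inequality to the polynomially many pairs $(i,\tau)$. This gives
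$$
\mathbb P(\mathcal B,\ Y\ge u)\le e^{(C-u)d},\qquad\text{and hence}\qquad\mathbb E\big[(1+Y)^{d-1}\mathbf 1_{\mathcal B}\big]\le C^d .
$$

Finally, integrate (B.12) in polar coordinates over $r\le CL$. The factor $r^{d-1}$ cancels, and the unit sphere has area at most $(C/\sqrt d)^{d-1}$. Therefore $\mathbb E[N\mathbf 1_{\mathcal G}]\le(CL)^d\le(C\log d)^{d/2}$. ∎
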